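# The optimal computational cost of structured chance constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much constraint evaluation is needed to solve a convex program with a joint chance constraint whose rows differ in support and in cost. Earlier work minimizes, over partitions of the rows, the cost of evaluating a scenario program once. We count every evaluation made until a solution is returned, and we optimize over all adaptive methods. The answer is governed by one number $\Phi$, computable in polynomial time from the support rank function and the row costs. For violation level $\epsilon$, confidence $1-\beta$, relative accuracy $e^{-L}$ and total row cost $\nu(\mathcal J)$, we give a polynomial-time method of expected cost $O((\Phi L+\nu(\mathcal J)\ln(1/\beta))/\epsilon)$. At sufficiently high accuracy we prove two matching bounds, with absolute constants. If no row is evaluated twice on the same scenario, this cost is optimal for every sparsity pattern. If one call discloses a sampled row entirely, the optimal cost is $\Theta((\Phi+\nu(\mathcal J)\ln(1/\beta))/\epsilon)$ for every structure. The main tool is a cutting-plane method whose weighted number of cuts is controlled by the weighted dimension of the subspaces containing their normals.

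*Key words:* chance constrained optimization; randomized methods; cutting planes; submodularity; oracle complexity.

## 1 Introduction

A chance constrained program (CCP) asks for a decision that satisfies uncertain constraints with probability at least $1-\epsilon$. When the distribution is known only through samples, the standard tool is the scenario approach [1,2]. With $n$ variables, it enforces the constraints on about $n/\epsilon$ samples. For small $\epsilon$, evaluating these sampled constraints is a major part of the work.

Structure can reduce this work. Schildbach, Fagiano and Morari [3] showed that a constraint of small *support rank* needs fewer samples. Kariotoglou, Margellos and Lygeros [4] optimized the division of $\epsilon$ among given constraints. Frick, Sessa, Wood and Kamgarpour [5], whose paper is our starting point, assigned a computational cost to each constraint row. They proved that the support rank is submodular, and they sought the partition of the rows whose scenario program is cheapest to evaluate. Sharper joint risk certificates for separately sampled constraints were obtained later in [6,7,8].

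Two questions remain. First, the objective of [5] is the cost of *one* pass through the sampled constraints, whereas a standard cutting-plane solver may make $n$ or more passes. Sequential randomized methods [9,10,11] avoid repeated passes by testing their iterates on fresh samples, but their guarantees do not benefit from support ranks. With an optimal cutting-plane method and the conversion of [12], they evaluate all rows about $n/\epsilon$ times, up to logarithms. It is therefore unclear whether the savings of [5] survive when the cost of solving is counted. Second, partitioning is only one way to use structure, and an adaptive method might do far better.

We answer both questions. Our results are the following.

1) We solve the CCP at a total cost of $O(L)$ passes through the best partitioned scenario program, where $L$ is the logarithm of the inverse relative accuracy. There is no dimension-dependent overhead, and no optimal partition has to be found.

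2) We prove lower bounds against all adaptive randomized methods. They hold for each individual structure and cost vector, and determine the optimal cost up to absolute constants (Theorem 1).

3) We construct a cutting-plane method for cuts of different prices. If cuts with normals in a subspace $S_i$ have price $\omega_i$, the total price is at most $10L\sum_i\omega_i\dim S_i$ (Theorem 4).

The third result builds on the method of inscribed ellipsoids [13,14]. The closest structured method we know is that of Dong et al. [15], which also keeps separate convex bodies for separate blocks of variables. It bounds the unweighted number of oracle calls by the sum of the block dimensions, up to logarithms. We need a weighted bound, so that expensive low-rank rows produce few cuts even when cheap rows produce many. Nesting one cutting-plane method inside another, as in [16], keeps the outer count small but multiplies the inner count by it.

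**Notation.** We write $B(z,\delta)$ for the closed Euclidean ball and $\Pi_S$ for the orthogonal projection onto a subspace $S$. The set of rows is $\mathcal J=\{1,\dots,r\}$. For a vector $\nu$ indexed by rows, $\nu(\mathcal A)=\sum_{j\in\mathcal A}\nu_j$. For a set function, $\rho(\mathcal B\mid\mathcal A)=\rho(\mathcal A\cup\mathcal B)-\rho(\mathcal A)$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Measurability is assumed throughout.

## 2 The cost of solving a chance constrained program

**Problem 1 (Convex CCP).**
$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad \mathbb P[f(x,w)\le 0]\ge 1-\epsilon .$$

Here $c\neq0$, and $X\subseteq B(0,R)\subset\mathbb R^n$ is compact, convex and given by a separation oracle. Each row $f_j(\cdot,w)$ is finite and convex. Let $V(x)=\mathbb P[\exists j: f_j(x,w)>0]$ and $V_j(x)=\mathbb P[f_j(x,w)>0]$, so that $V\le\sum_jV_j$. Binary variables are treated in Appendix B.

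### 2.1 Structure and cost models

**Definition (Structure).** A *structure* consists of nonzero subspaces $U_1,\dots,U_r\subseteq\mathbb R^n$ and costs $\nu_1,\dots,\nu_r>0$. An instance has this structure if $f_j(x,w)=f_j(\Pi_{U_j}x,w)$ for all $j,x,w$. The *support rank* is
$$\rho(\mathcal A)=\dim\sum_{j\in\mathcal A}U_j .$$
The structure is a *sparsity pattern* if every $U_j$ is spanned by coordinate vectors.

With minimal subspaces $U_j$, this is the monotone submodular function of [5, Section 3.1]. For a sparsity pattern, it counts the variables that enter the rows in $\mathcal A$.

Fix $\epsilon,\beta\in(0,1/8]$ and $0<\delta\le R/e$, and put
$$L=\ln(R/\delta),\qquad \ell=\ln(1/\beta).$$
Let $Z_\delta$ be the compact set of points $z$ such that $B(z,\delta)\subseteq X$ and, for almost every $w$, $f(\cdot,w)\le0$ on $B(z,\delta)$. An instance is *admissible* if $Z_\delta\ne\emptyset$. A *solution* is a point $\hat x\in X$ with
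$$V(\hat x)\le\epsilon,\qquad c^\top\hat x\le\min_{z\in Z_\delta}c^\top z+\delta\|c\|. \tag{1}$$
Up to the resolution $\delta$, this is the basic guarantee of the scenario approach: the point is feasible for the CCP and no more expensive than the robust optimum.

A method knows the structure, $X$, $c$ and the parameters. It learns about $f$ and $\mathbb P$ only through *calls*. A call names a row $j$ and one of the i.i.d. scenarios $w^1,w^2,\dots$, and costs $\nu_j$. Each row–scenario pair is called at most once. We consider two models.

- In the *evaluation model*, the method also names a point $x$. It receives the value and a subgradient of the sampled row at $x$.
- In the *disclosure model*, it receives the sampled row as a function on $\mathbb R^n$.

A method may be randomized and adaptive. It is *correct* if, on every admissible instance with the given structure, it returns a solution with probability at least $1-\beta$. Let $C_{\rm eval}$ and $C_{\rm disc}$ be the infima, over correct methods, of the worst-case expected cost.

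Clearly $C_{\rm disc}\le C_{\rm eval}$. A lower bound on $C_{\rm disc}$ also applies to methods that store scenarios and evaluate them repeatedly. The cost metric of [5] is the cost of a scenario program in the disclosure model.

### 2.2 The principal partition

We use a classical decomposition of a submodular function, computable with polynomially many submodular minimizations [17]. Put $\mathcal A_0=\emptyset$. While $\mathcal A_{k-1}\ne\mathcal J$, let $\mathcal P_k$ be a largest minimizer of
$$\rho(\mathcal B\mid\mathcal A_{k-1})/\nu(\mathcal B),\qquad \emptyset\ne\mathcal B\subseteq\mathcal J\setminus\mathcal A_{k-1},$$
and put $\mathcal A_k=\mathcal A_{k-1}\cup\mathcal P_k$ and $d_k=\rho(\mathcal P_k\mid\mathcal A_{k-1})$. This gives blocks $\mathcal P_1,\dots,\mathcal P_q$.

The ratios $d_k/\nu(\mathcal P_k)$ increase strictly, since otherwise $\mathcal P_k\cup\mathcal P_{k+1}$ would contradict the choice of $\mathcal P_k$. As $d_1\ge1$, all $d_k$ are positive. The numbers $\theta_k=\nu(\mathcal P_k)/d_k$ thus decrease, and
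$$\nu(\mathcal B)\le\theta_k\,\rho(\mathcal B\mid\mathcal A_{k-1})\qquad\text{for all }\mathcal B\subseteq\mathcal P_k. \tag{2}$$

**Definition (Structural cost).**
$$\Phi=\Big(\sum_{k=1}^q\sqrt{d_k\,\nu(\mathcal P_k)}\Big)^2 .$$

Put $\bar\kappa_k=\sqrt{\theta_k/\Phi}$, and $\kappa_j=\bar\kappa_k$ for $j\in\mathcal P_k$. Substitution gives
$$\sum_k d_k\bar\kappa_k=1,\qquad \sum_j\frac{\nu_j}{\kappa_j}=\Phi . \tag{3}$$
In particular $\kappa_j\le1$ and $\nu(\mathcal J)\le\Phi$. By the Cauchy–Schwarz inequality, $\Phi\le\rho(\mathcal J)\nu(\mathcal J)\le n\nu(\mathcal J)$.

### 2.3 The optimal cost

**Theorem 1.**

*(i) For every structure, Algorithm 1 is correct in the evaluation model and has expected cost*
$$O\Big(\frac{\Phi L+\nu(\mathcal J)\ell}{\epsilon}\Big).$$
*After polynomial preprocessing, it uses $O(\log r)$ further operations per call. Its remaining expected work is polynomial in $n$ and $L$, independently of $\epsilon$ and $\beta$.*

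*(ii) For every sparsity pattern, if $R/\delta\ge3^9n$, then*
$$C_{\rm eval}=\Theta\Big(\frac{\Phi L+\nu(\mathcal J)\ell}{\epsilon}\Big).$$

*(iii) For every structure, if $R/\delta$ exceeds a threshold depending only on the structure, then*
$$C_{\rm disc}=\Theta\Big(\frac{\Phi+\nu(\mathcal J)\ell}{\epsilon}\Big).$$

**Proof.** Part (i) is proved in Section 3.2 and gives the upper bound in (ii). The upper bound in (iii) is Proposition 7. The lower bounds follow from Proposition 8. ∎

For a partition $\{\mathcal R_i\}$ of the rows, with $\sum_i\epsilon_i\le\epsilon$ and $\sum_i\beta_i\le\beta$, the cost of one pass in [5, Section 2.3] is
$$N=\frac e{e-1}\sum_i\frac{\ln(1/\beta_i)+\rho(\mathcal R_i)-1}{\epsilon_i}\,\nu(\mathcal R_i).$$

**Corollary 2.** *For every such choice, the total expected cost of Algorithm 1 is $O(LN)$.*

**Proof.** Put $s_j=\nu_j/\theta_k$ for $j\in\mathcal P_k$. By (2) and submodularity, every $\mathcal B\subseteq\mathcal J$ satisfies
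$$s(\mathcal B)\le\sum_k\rho(\mathcal B\cap\mathcal P_k\mid\mathcal B\cap\mathcal A_{k-1})=\rho(\mathcal B).$$
Two applications of Cauchy–Schwarz, together with $\ln(1/\beta_i)\ge1$, give
$$\sqrt\Phi=\sum_j\sqrt{s_j\nu_j}\le\sum_i\sqrt{\rho(\mathcal R_i)\nu(\mathcal R_i)}\le\sqrt{\epsilon N}.$$
Also $\nu(\mathcal J)\ell\le\epsilon N$, because $\rho(\mathcal R_i)\ge1$. Apply Theorem 1(i). ∎

## 3 Efficient use of the structure

We will sample row $j$ at a rate proportional to $1/\kappa_j$ and cut whenever it is violated. Rows with large $\kappa_j$ are sampled rarely, so the method must need few cuts from them.

Ordinary centers do not ensure this, even for rows of rank one. The centroid of the simplex $\{x\ge0:\sum_ix_i\le1\}$ is also the center of its largest inscribed ellipsoid. The central cut $x_1\ge1/(n+1)$ leaves a copy of the simplex scaled by $n/(n+1)$. Halving the range of $x_1$ in this way takes $\Omega(n)$ cuts with the same normal.

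### 3.1 A weighted method of inscribed ellipsoids

The next lemma is a form of the volume inequality behind [13,14]. What matters for us is the location of the center.

**Lemma 3.** *Let $E,E'\subset\mathbb R^d$ be full-dimensional ellipsoids with centers $u,u'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid with center $(u+u')/2$ and volume at least $\sqrt{\operatorname{vol}E\operatorname{vol}E'}$. If $u\notin\operatorname{int}E'$, this bound improves by the factor $\sqrt{9/8}$.*

**Proof.** See Appendix A.1. ∎

Let $S_0,\dots,S_m\subseteq\mathbb R^n$ be nonzero subspaces with weights $\omega_i>0$, and put
$$D=\sum_i\omega_i\dim S_i,\qquad \eta=\min_i\omega_i/100 .$$
A *cut of level $i$ at $x$* is a halfspace $\{z:a^\top(z-x)\le0\}$ with $0\ne a\in S_i$. Its *weight* is $\omega_i$. For each level we keep a polytope $Q_i\subset S_i$. It starts as a centered cube of half-width $R$ and is intersected with every cut of level $i$.

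A *configuration* is a point $x\in\mathbb R^n$ together with ellipsoids $E_i\subseteq Q_i$, full-dimensional in $S_i$ and centered at $\Pi_{S_i}x$. Its *value* is
$$\sum_i\omega_i\ln\frac{\operatorname{vol}E_i}{\operatorname{vol}(B(0,\delta)\cap S_i)},$$
with volumes taken in $S_i$. Let $\Psi$ be the supremum of these values. We call $x$ a *center* if it belongs to a configuration of value at least $\Psi-\eta$. The ellipsoids are coupled only through their centers.

**Theorem 4.** *Initially $\Psi=DL$. A cut of level $i$ at a center decreases $\Psi$ by at least $\omega_i/10$. If some ball $B(z,\delta)\subseteq B(0,R)$ satisfies all cuts, then $\Psi\ge0$. Hence any sequence of cuts at centers that preserves such a ball has total weight at most $10DL$.*

**Proof.** By Hadamard's inequality, the inscribed ball is a largest ellipsoid in a cube. This gives the initial value. If $B(z,\delta)$ satisfies all cuts, its projections form a configuration of value zero.

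For the decrease, let $(x,(E_l))$ have value at least $\Psi-\eta$ before the cut at $x$. Let $(x',(E_l'))$ be any configuration after the cut, with value $\psi'$. Each old polytope $Q_l$ contains $E_l$ and $E'_l$. By Lemma 3, it contains an ellipsoid centered at $\Pi_{S_l}(x+x')/2$ whose volume is at least the geometric mean of theirs. These ellipsoids form a configuration for the old polytopes.

At level $i$, the point $\Pi_{S_i}x$ lies on the boundary of the new halfspace, so it is not interior to $E_i'$. This level therefore gains the factor $\sqrt{9/8}$, and
$$\Psi\ge\tfrac12(\Psi-\eta)+\tfrac12\psi'+\tfrac12\omega_i\ln\tfrac98 .$$
Since $\ln\frac98>0.11$ and $\eta\le\omega_i/100$, we obtain $\psi'\le\Psi-\omega_i/10$. ∎

### 3.2 Solving the chance constrained program

Put $m=\lceil\log_2n\rceil$ and $\omega_i=2^{-i}$. Give row $j$ the level
$$i(j)=\min\{m,\lfloor\log_2(1/\kappa_j)\rfloor\},$$
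so that $\omega_{i(j)}\ge\kappa_j$. Let $S_m=\mathbb R^n$, and for $i<m$ let
$$S_i=\operatorname{span}(c)+\sum_{j:\,i(j)\le i}U_j .$$

The rows of $\mathcal P_k$ share a level $i_k$, which is nondecreasing in $k$. Thus $\dim S_i\le1+\sum_{k:\,i_k\le i}d_k$ for $i<m$. Moreover $2^{-i_k}<2\bar\kappa_k$ whenever $i_k<m$. By (3),
$$D\le2+\sum_{k:\,i_k<m}2^{1-i_k}d_k+2^{-m}n\le2+4+1=7. \tag{4}$$

**Lemma 5.** *For these subspaces and weights, there is a deterministic procedure* Center *that either returns a center or correctly reports $\Psi<0$. It returns a center only if $\Psi\ge-1$. Its number of arithmetic operations is polynomial in $n$, $L$ and the number of cuts.*

**Proof.** See Appendix A.2. ∎

A *state* consists of the cuts and, possibly, an *incumbent* point. The routine Step below makes one unit of progress, but occasionally installs a bad incumbent. The routine Run detects and undoes such errors. It interleaves recursion with increasingly reliable tests, an idea used in [18], so that testing adds no logarithmic factor.

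The sampling rates are
$$\lambda_0=\epsilon/128,\qquad\lambda_j=1/\kappa_j\quad(j\in\mathcal J),\qquad\Lambda=\sum_{j=0}^r\lambda_j.$$
Let $H$ be the least integer with $2^H>70L$. Put
$$\epsilon_h=\frac\epsilon2\cdot\frac{h+1}{h+2},\qquad\alpha_h=2^{-h-4}\qquad(0\le h<H),$$
and $\epsilon_H=\epsilon$, $\alpha_H=\min\{2^{-H-4},\beta\}$. For $1\le h\le H$, let
$$N_h=\big\lceil10\epsilon(\epsilon_h-\epsilon_{h-1})^{-2}\ln(1/\alpha_h)\big\rceil .$$

**Algorithm 1.** Apply Run$_H$ to the state with no cuts and no incumbent. Return the final incumbent.

*Step.* Repeat the following until the cuts added in this Step have total weight at least 1.

1. If Center reports $\Psi<0$, end the Step. Otherwise let $x$ be the center. It is recomputed only when the cuts change.
2. If $x\notin X$, add a separating cut of level $m$ at $x$ and skip lines 3–5.
3. Draw $j\in\{0,\dots,r\}$ with probability $\lambda_j/\Lambda$.
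4. If $j=0$, make $x$ the incumbent and add the *objective cut* of level 0 at $x$, with normal $c$.
5. If $j\ge1$, evaluate row $j$ at $x$ on a fresh scenario. If it is violated, add the cut of level $i(j)$ at $x$ whose normal is the subgradient.

*Run$_h$.* Run$_0$ is Step. For $h\ge1$, repeat the following *attempt* until it is accepted, always starting from the input state. Return the accepted state.

1. Apply Run$_{h-1}$ twice in succession.
2. If the resulting state still has the input incumbent, or has none, accept.
3. Otherwise evaluate all rows at the new incumbent on $N_h$ fresh scenarios. Accept if the fraction of scenarios with a violation is at most $(\epsilon_{h-1}+\epsilon_h)/2$.

A subgradient of row $j$ lies in $U_j\subseteq S_{i(j)}$. At a violated point it is almost surely nonzero, by admissibility. Its cut preserves every point that satisfies the sampled row.

**Lemma 6.** *From any state, Step has expected cost at most $128\Phi/\epsilon$. It installs an incumbent with $V>\epsilon/4$ with probability at most $1/16$.*

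**Proof.** Let $x_1,\dots,x_T$ be the centers at the successive executions of line 3. Whether the $t$-th draw takes place, and at which point, is determined by the past.

An objective cut has weight 1 and ends the Step, so $\mathbb ET\le\Lambda/\lambda_0$. By (3), each draw has conditional expected cost $\Phi/\Lambda$. The expected cost is therefore at most $\Phi/\lambda_0$.

The conditional expected weight added by draw $t$ is at least
$$\frac1\Lambda\sum_{j\in\mathcal J}\lambda_j\,\omega_{i(j)}V_j(x_t)\ge\frac{V(x_t)}\Lambda .$$
A Step adds total weight less than 2, so $\mathbb E\sum_{t\le T}V(x_t)\le2\Lambda$. The probability in question equals
$$\frac{\lambda_0}\Lambda\,\mathbb E\,\big|\{t\le T:V(x_t)>\epsilon/4\}\big|\le\frac{\lambda_0}\Lambda\cdot\frac{8\Lambda}\epsilon=\frac1{16}.\qquad∎$$

**Proof of Theorem 1(i).** *Feasibility.* By Bernstein's inequality and monotonicity of binomial tails, the test in Run$_h$ rejects a point with $V\le\epsilon_{h-1}$, or accepts a point with $V>\epsilon_h$, with probability at most
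$$\exp\big(-N_h(\epsilon_h-\epsilon_{h-1})^2/(10\epsilon)\big)\le\alpha_h .$$

Say that Run$_h$ *errs* if it returns a new incumbent with $V>\epsilon_h$. We show by induction that, from any input state, it errs with probability at most $\alpha_h$. The case $h=0$ is Lemma 6.

For $h\ge1$, an attempt produces a new incumbent with $V>\epsilon_{h-1}$ with probability at most $2\alpha_{h-1}$. It is therefore accepted with probability at least
$$1-2\alpha_{h-1}-\alpha_h\ge1-5\cdot2^{-h-4}. \tag{5}$$
It is accepted with a new incumbent satisfying $V>\epsilon_h$ with probability at most $2\alpha_{h-1}\alpha_h\le\alpha_h/8$. Given the input state, the attempts are i.i.d. Hence Run$_h$ errs with probability at most $(\alpha_h/8)/(27/32)\le\alpha_h$. For $h=H$ this is at most $\beta$. Every incumbent lies in $X$.

*Objective value.* The final state results from $2^H$ retained Steps. Either one of them found $\Psi<0$, or their cuts have total weight above $70L$. By Theorem 4 and (4), the final state has $\Psi<0$ in both cases.

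Let $z$ attain the minimum in (1). By Theorem 4, some retained cut excludes part of $B(z,\delta)$. Cuts from $X$ and from rows almost surely preserve this ball. The excluding cut is therefore an objective cut at some incumbent $x'$, and $c^\top x'<c^\top z+\delta\|c\|$. A center satisfies all cuts present when it is computed, so the final incumbent satisfies $c^\top\hat x\le c^\top x'$.

*Cost.* Let $C_h$ be the supremum, over input states, of the expected cost of Run$_h$. Wald's identity and (5) give
$$C_h\le\frac{2C_{h-1}+N_h\nu(\mathcal J)}{1-5\cdot2^{-h-4}} .$$
The product of the denominators over $h\ge1$ is at least $11/16$. Consequently
$$C_H\le\tfrac32\,2^H\Big(\frac{128\Phi}\epsilon+\nu(\mathcal J)\sum_{h=1}^H2^{-h}N_h\Big).$$
We have $N_h=O(h^5/\epsilon)$ for $h<H$, and $N_H=O((H+\ell)/\epsilon)$. Since $2^H\le140L$ and $\nu(\mathcal J)\le\Phi$, the cost bound follows.

The same recursion shows that the expected number of Steps is $O(L)$. Each adds $O(n)$ cuts, because $\omega_m>1/(2n)$, and a state contains the cuts of at most $2^H$ Steps. Thus Center and the oracle for $X$ are used $O(nL)$ times in expectation, on states with $O(nL)$ cuts. Drawing a row takes $O(\log r)$ operations. ∎

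The proof gives more than (1). The bound $c^\top\hat x\le c^\top z+\delta\|c\|$ holds for every ball $B(z,\delta)\subseteq X$ that satisfies the constraints actually sampled.

### 3.3 An optimal scenario program

In the disclosure model, no adaptivity is needed. Put
$$\epsilon'=\frac{\epsilon\sqrt\Phi}{\sqrt\Phi+\sqrt{\nu(\mathcal J)\ell}},\qquad t=\Big\lceil\frac\ell{\epsilon-\epsilon'}\Big\rceil,\qquad K_j=\Big\lceil\frac1{\epsilon'\kappa_j}\Big\rceil+t+\dim U_j-1 .$$

**Proposition 7.** *Enforce each row $j$ on its own $K_j$ independent scenarios, and let $x^\star$ be the minimizer of least norm. Then $x^\star$ satisfies (1) with probability at least $1-\beta$, and*
$$\sum_jK_j\nu_j\le\frac{\big(\sqrt\Phi+\sqrt{\nu(\mathcal J)\ell}\big)^2}\epsilon+2\Phi .$$

**Proof.** See Appendix A.3. ∎

### 3.4 Lower bounds

**Proposition 8.**

*(a) Under the hypothesis of either Theorem 1(ii) or Theorem 1(iii), $C_{\rm disc}\ge\nu(\mathcal J)\ell/(48\epsilon)$.*

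*(b) Under the hypothesis of Theorem 1(iii), $C_{\rm disc}\ge\Phi/(4000\epsilon)$.*

*(c) Under the hypothesis of Theorem 1(ii), $C_{\rm eval}\ge\Phi L/(120\epsilon)$.*

**Proof.** See Appendix A.4. ∎

## 4 Case studies

We compute $\Phi$ for two sparsity patterns and compare it with $n\nu(\mathcal J)$, its value when the structure is ignored.

### 4.1 Production planning

Consider the model of [5, Section 4.1], with $p$ products and $M\ge2$ machines. There are $n=2p+1$ variables. Each of the $M$ capacity rows involves the same $p$ variables, and one cost row involves all variables. Let a row cost as much as its number of variables.

The principal partition consists of the capacity rows followed by the cost row. Therefore
$$\Phi=\big(p\sqrt M+\sqrt{(p+1)(2p+1)}\big)^2\ge n\nu(\mathcal J)/3 .$$
By Theorem 1, knowledge of this pattern improves the worst-case cost by at most a constant factor, whatever method is used. This is consistent with the moderate savings measured in [5].

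### 4.2 Multi-agent planning with a shared reference

Suppose that $M\ge2$ agents each have $p$ private variables and share $p$ further variables describing a reference trajectory. Each agent has one row of cost $2p$, involving its own and the shared variables. One additional row involves only the shared variables, but requires a simulation of cost $M^2p$.

The simulation row is the first block and the agent rows form the second. Hence
$$\Phi=(1+\sqrt2)^2M^2p^2,\qquad n\nu(\mathcal J)>M^3p^2 .$$
For fixed $\beta$ and $R/\delta\ge3^9n$, the optimal total cost is thus smaller by a factor of order $M$ than for unstructured rows with the same costs. The unbounded savings that [5] exhibits for one pass are therefore possible for the entire solution process.

## 5 Conclusions

The principal partition of the support rank determines the cost of solving a structured convex CCP in the sense of (1). We have found this cost, up to absolute constants, for every sparsity pattern in the evaluation model and for every structure in the disclosure model. The algorithm rests on a cutting-plane method that charges each class of cuts only for the dimension of its own subspace.

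For general subspaces in the evaluation model, and for methods that pay to re-evaluate stored scenarios, our upper and lower bounds differ by a factor of at most $O(L)$. We have not closed this gap. The constants have not been optimized, and Algorithm 1 has not been tested numerically.

## A Auxiliary proofs and results

### A.1 Proof of Lemma 3

After an affine map, $E$ is the unit ball $B$ and $E'=2p+MB$, with $M$ symmetric positive definite. The required center is $p$.

The ellipsoid $p+\frac12(I+M)B$ consists of midpoints of points in $E$ and $E'$. The ratio of its volume to $\sqrt{\operatorname{vol}E\operatorname{vol}E'}$ is
$$\prod_k\frac{1+\mu_k}{2\sqrt{\mu_k}},$$
where $\mu_k$ are the eigenvalues of $M$. Every factor is at least 1, and a factor with $\mu_k\le1/2$ is at least $\sqrt{9/8}$.

It remains to treat the case $M\succeq I/2$ and $0\notin\operatorname{int}E'$. Then $2p=Mv$ with $\|v\|\ge1$. The support function $\varphi$ of $\operatorname{conv}(E\cup E')-p$ satisfies
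$$\varphi(a)+a^\top p\ge\|a\|,\qquad\varphi(a)-a^\top p\ge\|Ma\| .$$
Adding these inequalities shows that $\varphi\ge0$. Multiplying them gives
$$\varphi(a)^2\ge\|a\|\|Ma\|+(a^\top p)^2\ge a^\top(M+pp^\top)a .$$
The convex hull therefore contains $p+(M+pp^\top)^{1/2}B$. The volume ratio of this ellipsoid is
$$\sqrt{1+p^\top M^{-1}p}=\sqrt{1+v^\top Mv/4}\ge\sqrt{9/8}.\qquad∎$$

### A.2 Proof of Lemma 5

Write $E_i=\Pi_{S_i}x+M_i(B(0,1)\cap S_i)$, with $M_i$ positive definite on $S_i$. Each inequality $a^\top u\le b$ of $Q_i$, normalized so that $\|a\|=1$, becomes the convex constraint $a^\top x+\|M_ia\|\le b$. The value $\sum_i\omega_i\ln\det(M_i/\delta)$ is concave. The initial cubes force $\|x\|\le R\sqrt n$ and $\|M_i\|\le R\sqrt n$.

Suppose $\Psi\ge-1$, and take a maximizing configuration. The $i$-th term of its value is at most $\omega_iL\dim S_i$, so by (4) every term is at least $-1-7L$. Since $\omega_i>1/(2n)$, all eigenvalues of all $M_i$ are at least $Re^{-O(n(L+\ln n))}$.

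Multiply every $M_i$ by $1-\eta/100$. This loses less than $\eta/10$ in value and gives every constraint a slack of at least $Re^{-O(n(L+\ln n))}$. Hence the configurations of value at least $\Psi-\eta$ contain a ball whose radius has this form. The ellipsoid method [19] then finds a configuration of such value within a number of operations that is polynomial in $n$, $L$ and the number of cuts.

Center runs the ellipsoid method for that many operations. If it finds a configuration of value at least $-\eta$, then $\Psi\ge-1$, and the best configuration found gives a center. Otherwise $\Psi<0$. ∎

### A.3 Proof of Proposition 7

We combine the support rank bound of [3] with a random deletion argument of the kind used for stable compression schemes [20].

Choose an inclusion-minimal set $\mathcal S$ of sampled constraints that yields the same least-norm minimizer $x^\star$. Let $s_j$ count its members from row $j$. We claim that $s(\mathcal A)\le\rho(\mathcal A)$ for all $\mathcal A\subseteq\mathcal J$.

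Let $G$ consist of the points of $X$ that satisfy the members of $\mathcal S$ from rows outside $\mathcal A$ and strictly precede $x^\star$ in the lexicographic order of $(c^\top x,\|x\|)$. This set is convex. Project $G$, and the members of $\mathcal S$ from rows in $\mathcal A$, onto $\sum_{j\in\mathcal A}U_j$. These members are cylinders over their projections, so the projected sets have empty intersection. By Helly's theorem, at most $\rho(\mathcal A)+1$ of them already have empty intersection. One of these is the projection of $G$, since all the others contain the projection of $x^\star$. Minimality of $\mathcal S$ proves the claim.

In particular, $s_j\le\dim U_j$ and $s(\mathcal A_k)\le d_1+\dots+d_k$. Since $\bar\kappa_k$ decreases, summation by parts and (3) give $\sum_js_j\kappa_j\le1$.

Now delete $t$ uniformly chosen scenarios from each row, and let $x^\circ$ solve the reduced program. Given the data, no member of $\mathcal S$ is deleted with probability
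$$\prod_j\prod_{i=0}^{s_j-1}\Big(1-\frac t{K_j-i}\Big)\ge\prod_j(1+t\epsilon'\kappa_j)^{-s_j}\ge e^{-t\epsilon'} .$$
In that event $x^\circ=x^\star$, and $x^\circ$ satisfies all deleted constraints.

On the other hand, the deleted scenarios are independent of $x^\circ$. Given $x^\circ$, all of them are satisfied with probability $\prod_j(1-V_j(x^\circ))^t\le e^{-tV(x^\circ)}$. Therefore
$$e^{-t\epsilon'}\,\mathbb P[V(x^\star)>\epsilon]\le e^{-t\epsilon},$$
which gives $\mathbb P[V(x^\star)>\epsilon]\le\beta$. The objective bound holds because the minimizer in (1) is almost surely feasible for the scenario program.

For the cost, let $j\in\mathcal P_k$. Then $\kappa_j\dim U_j\le\bar\kappa_k(d_1+\dots+d_k)\le1$. By (3), $\sum_j\nu_j(\dim U_j+1)\le2\Phi$, and so
$$\sum_jK_j\nu_j\le\frac\Phi{\epsilon'}+\frac{\nu(\mathcal J)\ell}{\epsilon-\epsilon'}+2\Phi .$$
Substituting $\epsilon'$ completes the proof. ∎

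### A.4 Proof of Proposition 8

As in classical learning lower bounds [21], informative samples will be rare. Take $X=B(0,R)$, and let the rows of a scenario be independent. Row $j$ is *active* with probability $p_j$, and is otherwise identically zero. Each call to row $j$ is then active with probability $p_j$, independently of the past.

Independence gives $V\ge1-\exp(-\sum_jV_j)$. Since $1-e^{-2\epsilon}>\epsilon$, every solution satisfies
$$\sum_jV_j(\hat x)<2\epsilon. \tag{6}$$
Fix a correct method with worst-case expected cost $C$. Its random seed is regarded as part of its transcript.

**Part (a).** Choose unit vectors $a_j\in U_j$ and a point $z$ with $\|z\|\le R-\delta$ and $|a_j^\top z|>\delta$ for all $j$. This is possible when $R/\delta$ is large. For a sparsity pattern, take coordinate vectors and $z=(2\delta,\dots,2\delta)$.

Put $p_j=4\epsilon\nu_j/\nu(\mathcal J)\le1/2$. Consider the two admissible instances whose active rows are $|a_j^\top(x-z)|-\delta$ and $|a_j^\top(x+z)|-\delta$, respectively. No point satisfies both versions of a row. As $\sum_jp_j=4\epsilon$, every point fails (6) for at least one of the two instances.

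The instance with $f\equiv0$ is also admissible. On it, the method spends at most $2C$ with probability at least $1/2$. Hence, for one of the two instances above, a set of seeds of probability at least $1/4$ has the following property: if every answer is the zero function, the method spends at most $2C$ and returns a point that fails (6).

For each such seed, the inequality $1-p\ge e^{-2p}$ shows that all calls are inactive with probability at least $\exp(-16\epsilon C/\nu(\mathcal J))$. Thus
$$\beta\ge\tfrac14\exp\big(-16\epsilon C/\nu(\mathcal J)\big).$$
The claim follows from $\ln(1/(4\beta))\ge\ell/3$.

**Activity probabilities for (b) and (c).** Put
$$p_j=\frac{4\epsilon\nu_j}{\kappa_j\Phi},$$
so that $\sum_jp_j=4\epsilon$ by (3). Let $n_k$ be the number of active calls to rows in $\mathcal P_k$. Since $\kappa_jp_j=4\epsilon\nu_j/\Phi$, every adaptive method satisfies
$$\mathbb E\sum_k\bar\kappa_kn_k=\frac{4\epsilon}\Phi\,\mathbb E[\text{cost}]. \tag{7}$$

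**Part (b).** We place the blocks at widely separated scales, so that calls to one block reveal nothing about the others.

Let $W_k=\sum_{j\in\mathcal A_k}U_j$ and $T_k=W_k\cap W_{k-1}^\perp$. For each row, choose a list $G_j$ of $100n$ unit vectors in $U_j$ such that any $\dim U_j$ entries form a basis. Repetitions are allowed when $\dim U_j=1$. A subspace that does not contain $U_j$ then contains at most one percent of $G_j$.

Let $\gamma$ be the least positive distance from a listed vector to a span of listed vectors, including the zero span. Put
$$M=10\sqrt n,\qquad\sigma_k=\frac R{2M}\Big(\frac\gamma{200M}\Big)^{q-k}\quad(0\le k\le q).$$
Assume $\delta\le M\sigma_0$. This condition on $R/\delta$ depends only on the structure.

Draw independent standard Gaussian vectors $g_k\in T_k$. They define an instance in which an active row $j\in\mathcal P_k$ picks $a$ uniformly from $G_j$ and equals
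$$|a^\top(x-\sigma_kg_k)|-2M\sigma_{k-1}. \tag{8}$$
By Markov's inequality, $\|\sum_kg_k\|\le M$ with probability at least $0.99$. In this event, $z=\sum_k\sigma_kg_k$ has norm at most $R/2$, and $|a^\top(z-\sigma_kg_k)|\le M\sigma_{k-1}$ for every unit vector $a\in W_k$. Hence $z\in Z_\delta$, and the instance is admissible.

Suppose $C\le\Phi/(4000\epsilon)$. Stop the method, with output $0$, if a call would take its cost above $10C$. Averaged over the instances, the stopped method satisfies (6) with probability at least $0.99(7/8-1/10)>0.7$. By (7), it also satisfies $\mathbb E\sum_k\bar\kappa_kn_k\le0.01$.

We may let each active call disclose the pair $(a,a^\top g_k)$, which determines (8). Let $F_k$ be the span of $W_{k-1}$ and the directions disclosed in block $k$. Put $\mathcal B_k=\{j\in\mathcal P_k:U_j\subseteq F_k\}$. Then $\rho(\mathcal B_k\mid\mathcal A_{k-1})\le n_k$, so (2) gives
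$$p(\mathcal B_k)\le\frac{4\epsilon\theta_kn_k}{\bar\kappa_k\Phi}=4\epsilon\bar\kappa_kn_k .$$

Calls depend on the Gaussian vectors only through earlier answers, and the activity and direction draws are independent of these vectors. Given the transcript, each $g_k$ is therefore a standard Gaussian vector conditioned on the disclosed linear equations.

Let $j\in\mathcal P_k\setminus\mathcal B_k$. At least 99 percent of the directions $a\in G_j$ lie outside $F_k$. For each of them, $a^\top g_k$ has conditional standard deviation $\operatorname{dist}(a,F_k)\ge\gamma$. The output therefore satisfies the constraint given by (8) with conditional probability at most
$$\frac{4M\sigma_{k-1}}{\sqrt{2\pi}\,\gamma\sigma_k}\le0.01 .$$
Adding the contributions of the rows in $\mathcal B_k$, the exceptional directions and the remaining directions gives
$$\mathbb E\Big[4\epsilon-\sum_jV_j(\hat x)\Big]\le4\epsilon(0.01+0.01+0.01).$$
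The variable in brackets is nonnegative, and it exceeds $2\epsilon$ under (6). So (6) has probability at most $0.06$, a contradiction.

**Part (c).** We first construct functions of one variable, following the nested-interval technique of [22]. Put
$$u=\big\lfloor\log_3\big(R/(\delta\sqrt n)\big)\big\rfloor .$$
The assumption $R/\delta\ge3^9n$ gives $u\ge9$ and $u\ge L/3$.

Let $\Delta_\emptyset=[-R/\sqrt n,R/\sqrt n]$. For a binary word $\xi$, let $\Delta_{\xi0}$ and $\Delta_{\xi1}$ be the left and right closed thirds of $\Delta_\xi$. For $\xi\in\{0,1\}^u$, with prefixes $\xi|l$, define
$$g_\xi(t)=\max_{1\le l\le u}4^{-l}\operatorname{dist}(t,\Delta_{\xi|l}).$$
This function is convex and nonnegative. It vanishes exactly on $\Delta_\xi$, which has length at least $2\delta$.

Given $t$, read the bits of $\xi$ until the first $l$ for which $\operatorname{dist}(t,\Delta_{\xi|l})\ge|\Delta_{\xi|l}|/2$, or until $l=u$. Every later term of the maximum is at most
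$$4^{-l-1}\big(\operatorname{dist}(t,\Delta_{\xi|l})+|\Delta_{\xi|l}|\big)\le\tfrac34\cdot4^{-l}\operatorname{dist}(t,\Delta_{\xi|l}).$$
Thus the bits read determine $g_\xi$ near $t$, including its value and right derivative. We use the right derivative as the subgradient, and also give the method the bits read.

Every $t$ is at least half an interval length away from one of any two sibling intervals. If $\xi$ is uniform, each new bit therefore stops the reading with probability at least $1/2$, and the unread bits remain uniform. A query thus reveals at most two new bits in conditional expectation.

We now assign coordinates to rows. Let $I_k$ be the set of the $d_k$ coordinates that occur in $\mathcal A_k$ but not in $\mathcal A_{k-1}$. For $\mathcal B\subseteq\mathcal P_k$, the number of coordinates of $I_k$ occurring in $\mathcal B$ is $\rho(\mathcal B\mid\mathcal A_{k-1})$. By (2), the identity $\nu(\mathcal P_k)=\theta_kd_k$ and the max-flow min-cut theorem, there are numbers $\pi_{ji}\ge0$, for $j\in\mathcal P_k$ and $i\in I_k$, with
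$$\sum_i\pi_{ji}=\nu_j,\qquad\sum_j\pi_{ji}=\theta_k ,$$
and with $\pi_{ji}=0$ unless coordinate $i$ occurs in row $j$.

Draw independent uniform words $\xi_i\in\{0,1\}^u$. An active row $j$ picks coordinate $i$ with probability $\pi_{ji}/\nu_j$ and equals $g_{\xi_i}(x_i)$. Every such instance is admissible: take the midpoints of the intervals $\Delta_{\xi_i}$, and zero in unused coordinates.

Each coordinate in $I_k$ receives total probability $\sum_jp_j\pi_{ji}/\nu_j=4\epsilon\bar\kappa_k$. By (3),
$$\sum_jV_j(\hat x)=4\epsilon(1-Y),\qquad\text{where}\quad Y=\sum_k\bar\kappa_k\,\big|\{i\in I_k:\hat x_i\in\Delta_{\xi_i}\}\big| .$$
Correctness and (6) give $\mathbb EY\ge7/16$.

After the method stops, make one free query to each $g_{\xi_i}$ at $\hat x_i$. If $\hat x_i\in\Delta_{\xi_i}$, all $u$ bits of $\xi_i$ have then been read. Counting the bits of block $k$ with weight $\bar\kappa_k$, and using (3) and (7), we obtain
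$$u\,\mathbb EY\le2\,\mathbb E\sum_k\bar\kappa_k(n_k+d_k)\le2\Big(\frac{4\epsilon C}\Phi+1\Big).$$
Hence $4\epsilon C/\Phi\ge7u/32-1\ge u/10\ge L/30$. ∎

## B Extension to the mixed-integer convex case

As in [5], let the decision be $(x,y)\in\mathbb R^n\times\{0,1\}^b$, with a compact convex domain for each fixed $y$. The rows may depend arbitrarily on $y$, and the structure describes their dependence on $x$. Admissibility and (1) are defined as before, with balls taken in $x$ for fixed $y$.

**Theorem 9.** *Under the hypothesis of Theorem 1(iii),*
$$C_{\rm disc}=\Theta\Big(\frac{\Phi+\nu(\mathcal J)(b+\ell)}\epsilon\Big).$$

**Proof.** For the upper bound, use the sample sizes of Proposition 7 with $\beta2^{-b}$ in place of $\beta$. For each fixed $y$, the argument of Appendix A.3 bounds by $\beta2^{-b}$ the probability that the convex subproblem is feasible and its least-norm minimizer has violation above $\epsilon$. Return the best of these minimizers and take a union bound over $y$, as in [5].

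The lower bounds of Proposition 8(a) and (b) remain valid, using rows that ignore $y$. For the remaining term, let $b\ge1$, take the domain $B(0,R)\times\{0,1\}^b$, and draw $y^\circ$ uniformly. Let the rows be independently active with probabilities $8\epsilon\nu_j/\nu(\mathcal J)$. An active row picks a uniform index $i$ and equals $|y_i-y_i^\circ|$.

By (6), a solution must agree with $y^\circ$ in more than $3b/4$ positions. A method of expected cost at most $b\nu(\mathcal J)/(64\epsilon)$ sees at most $b/8$ bits in expectation. The unseen bits are uniform, so its expected number of agreements is at most $9b/16$. By Markov's inequality it succeeds with probability at most $3/4<1-\beta$, and is therefore not correct. ∎
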